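# How Many Preemptions Does a Separable Target Function Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of preemptions in optimal schedules on $m$ uniformly related machines. Epstein and Tassa proved that $2(m-1)$ preemptions suffice for every symmetric, convex and monotone function of the machine loads, a bound that is tight for the makespan. We show that for the $\ell_2$-norm the worst case is exactly $\lfloor 3(m-1)/2\rfloor$. For the $\ell_p$-norm, $1<p<\infty$, we construct inputs that require $2(m-1)-\lfloor m/p\rfloor$ preemptions, and we prove that this is the exact worst case when there are at most two speeds. With arbitrary speeds and $p>5$, some inputs require more. Nevertheless, for every $p\ge2$ at least $\lfloor (m-1)/(132\,p\ln p)\rfloor$ of the $2(m-1)$ preemptions can always be avoided. The first lower bound and all the upper bounds extend to smooth, increasing, separable target functions with positive second derivative, where $p$ is determined by the elasticity of the marginal cost. In this class, $2(m-1)$ is tight for all $m$ if and only if that elasticity is unbounded.

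**Keywords:** Preemptive scheduling, Related machines, Number of preemptions, Lower bounds, Majorization.

## 1 Introduction

We ask how many preemptions an optimal schedule must contain, and how the answer depends on the target function. An input consists of:

- $n$ jobs $J_1,\dots,J_n$ of weights $w_1\ge\dots\ge w_n>0$.
- $m\le n$ machines $M_1,\dots,M_m$ of speeds $s_1\ge\dots\ge s_m>0$.

Machine $M_j$ processes $s_j$ units of weight per unit of time. A job may be interrupted finitely many times and continued on any machine. At any moment, a machine runs at most one job and a job runs on at most one machine. The *load* $\lambda_j$ is the time at which $M_j$ finishes.

**Definition 1.1** *A piece of a schedule is a maximal time interval during which one machine processes one job. The number of preemptions is the number of pieces minus $n$.*

Our target functions are separable,

$$f(\lambda_1,\dots,\lambda_m)=\sum_{j=1}^m g(\lambda_j).\tag{1}$$

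Throughout, $g$ is continuously differentiable on $[0,\infty)$, and on $(0,\infty)$ it is twice continuously differentiable with $g'>0$ and $g''>0$. The *exponent* of $g$ is

$$p=1+\sup_{x>0}\frac{x\,g''(x)}{g'(x)}\in(1,\infty].\tag{2}$$

Minimizing the $\ell_p$-norm of the loads, $1<p<\infty$, corresponds to $g(x)=x^p$, whose exponent is $p$. The exponent of $e^x$ is infinite. Let $N_g(m)$ be the least number such that every input with $m$ machines has an optimal schedule with at most $N_g(m)$ preemptions.

For the makespan, McNaughton's rule [7] uses at most $m-1$ preemptions on identical machines. On related machines, Gonzalez and Sahni [5] showed that $2(m-1)$ preemptions are sufficient and sometimes necessary. Simpler algorithms were given in [8, 2]. Epstein and Tassa [4] extended the upper bound to all symmetric, convex and monotone target functions, so that $N_g(m)\le 2(m-1)$. For tightness they refer only to the makespan. A different line of work measures the loss in cost when preemptions are forbidden or limited; see [1, 9] for the makespan and [3] for the $\ell_p$-norm. For the $\ell_p$-norm with $1<p<\infty$, we know of no earlier bound for general $m$ that improves on $2(m-1)$ from above, or on the identical-machines value $m-1$ from below.

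We begin in Section 2 with properties of optimal loads. The important one is Proposition 2.2: of the extra work that a faster machine does in comparison with a slower one, at least a $1/p$ fraction is done after the slower machine has stopped. Work in that period can be moved between jobs at the price of one preemption, whereas moving earlier work may cost two.

Section 3 contains the lower bounds. Theorem 3.1 states that

$$N_g(m)\ge 2(m-1)-\lfloor m/p\rfloor ,\tag{3}$$

where $m/\infty=0$. Theorem 3.2 shows that (3) is not exact in general for the $\ell_p$-norm with $p>5$. For large $p$ it nearly halves the possible saving.

Section 4 describes a family of optimal schedules, which Section 5 uses to prove three upper bounds.

- If $p\le2$, then $N_g(m)\le\lfloor3(m-1)/2\rfloor$. Equality holds when $p=2$ (Theorem 5.1).
- For every $p$, the right hand side of (3) is the exact worst case over inputs with at most two speeds (Theorem 5.2).
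- If $2\le p<\infty$, then $N_g(m)\le 2(m-1)-\lfloor (m-1)/(132\,p\ln p)\rfloor$ (Theorem 5.7).

Thus, among the functions (1), the bound of [4] is tight for all $m$ exactly when the exponent is infinite (Corollary 5.8). Appendix A works through a small example.

We do not determine $N_g(m)$ exactly for finite exponents other than $2$. For $p>2$ and large $m$, our bounds give the number of avoidable preemptions up to a factor of $O(\log p)$. For $1<p<2$ they leave $N_g(m)$ between roughly $(2-1/p)m$ and $3m/2$.

## 2 Properties of optimal schedules

Let $\Omega$ be the set of nonnegative vectors $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$ that satisfy

$$\sum_{j=1}^k\mu_j\ge\sum_{i=1}^k w_i\quad(1\le k<m),\qquad \sum_{j=1}^m\mu_j=\sum_{i=1}^n w_i .\tag{4}$$

We rely on the following result.

**Theorem 2.1** ([4, Theorem 2.5]) *If $f$ is symmetric, convex and non-decreasing in each argument, then the optimal cost of a preemptive schedule is $\min_{\boldsymbol\mu\in\Omega}f(\mu_1/s_1,\dots,\mu_m/s_m)$.*

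We call $\mu_j=s_j\lambda_j$ the *capacity* of $M_j$.

**Proposition 2.2** *Let $p<\infty$, let $\boldsymbol\mu$ attain the minimum in Theorem 2.1 for the function (1), and let $\lambda_j=\mu_j/s_j$. Then $\lambda_1\ge\dots\ge\lambda_m$ and*

$$s_a(\lambda_a-\lambda_b)\ge\frac{\mu_a-\mu_b}{p}\qquad\text{for all }a<b.\tag{5}$$

*If $s_a=s_b$ and the inequalities (4) are strict for $a\le k<b$, then $\lambda_a=\lambda_b$.*

**Proof.** If $\lambda_b=0$, both $\lambda_a\ge\lambda_b$ and (5) are immediate. Otherwise, moving a little capacity from $M_b$ to $M_a$ keeps us in $\Omega$. Hence $g'(\lambda_a)/s_a\ge g'(\lambda_b)/s_b$. This gives $\lambda_a\ge\lambda_b$ and, by (2),

$$\frac{s_a}{s_b}\le\frac{g'(\lambda_a)}{g'(\lambda_b)}\le\Big(\frac{\lambda_a}{\lambda_b}\Big)^{p-1}.$$

With $y=\lambda_b/\lambda_a$ we obtain $\mu_a-\mu_b\le\mu_a(1-y^p)\le p\mu_a(1-y)$, which is (5).

Under the last hypothesis we may also move capacity from $M_a$ to $M_b$. That would reduce the cost if $\lambda_a>\lambda_b$. $\square$

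The next proposition lets us prescribe the optimal loads.

**Proposition 2.3** *Let $\lambda_j>0$ and $s_j=g'(\lambda_j)$ for all $j$, and assume that $(s_1\lambda_1,\dots,s_m\lambda_m)\in\Omega$. Then in every optimal schedule, $M_j$ works exactly during $[0,\lambda_j)$.*

**Proof.** By Theorem 2.1, the optimal cost is at most $\sum g(\lambda_j)$. The loads $\lambda_j'$ of any schedule satisfy $\sum s_j\lambda_j'\ge\sum w_i=\sum s_j\lambda_j$, with equality only if no machine is idle before it finishes. Hence

$$\sum g(\lambda_j')\ge\sum g(\lambda_j)+\sum s_j(\lambda_j'-\lambda_j)\ge\sum g(\lambda_j).$$

In an optimal schedule both inequalities are tight, and strict convexity gives $\lambda_j'=\lambda_j$. $\square$

In a schedule without idle time, a *cut* is a pair $(j,t)$, $0<t<\lambda_j$, such that $M_j$ changes its job at time $t$. If $m$ machines have positive load, then

$$\#\text{preemptions}=m-n+\#\text{cuts}.\tag{6}$$

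## 3 Lower bounds on the number of preemptions

### 3.1 One fast machine

The first construction is in the spirit of the makespan lower bound of [5]: all jobs are forced to visit one machine. Here the speeds must also be chosen so that this machine runs only slightly longer than the others.

**Theorem 3.1** *For every $g$ and $m$ there is an input with at most two speeds in which every optimal schedule has at least $2(m-1)-\lfloor m/p\rfloor$ preemptions.*

**Proof.** We may assume $m\ge2$. For $0<x<y$, put $e=(yg'(y)-xg'(x))/m>0$. Then

$$\lim_{y\downarrow x}\frac{g'(y)(y-x)}{e}=\frac{m}{1+xg''(x)/g'(x)} .$$

By (2), we may therefore fix $x$ and $y$ so that

$$g'(y)(y-x)<(\lfloor m/p\rfloor+1)\,e.\tag{7}$$

Take $s_1=g'(y)$, $s_2=\dots=s_m=g'(x)$, and $m$ jobs of weight $xg'(x)+e$. Proposition 2.3 applies with the loads $(y,x,\dots,x)$. So in an optimal schedule all machines, and hence all jobs, run throughout $[0,x)$.

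A job that does not visit $M_1$ before time $x$ must receive $e$ units of work from $M_1$ during $[x,y)$. Such a job is preempted at least once. By (7), there are at most $\lfloor m/p\rfloor$ such jobs.

Every other job visits $M_1$ before time $x$. It is preempted before that visit, unless it is the job on $M_1$ at time $0$. It is preempted after that visit, unless it is the job on $M_1$ just before time $x$. The total number of preemptions is thus at least $2m-2-\lfloor m/p\rfloor$. $\square$

### 3.2 A stronger bound for large $p$

**Theorem 3.2** *Let $g(x)=x^p$, let $k$ be a positive integer with $k<p-2$, and let $m$ be a multiple of $2k$. Then*

$$N_g(m)\ge 2m-1-\frac{m}{2k}.$$

For $p>5$ we may take $k=\lceil p\rceil-3$. Then $2k\ge p$, and this bound is strictly larger than (3).

**Proof.** Fix $\eta$ with $1<\eta<(p-2)/k$, and let $\delta>0$ be small. The constants in the $O$-notation depend only on $p$, $m$ and $\eta$.

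There are $h=m/(2k)$ blocks, each with $2k$ machines and $2k$ jobs. Put $x_r=1-3r\delta$. In block $r$, one machine has load $x_r+\delta$, one has load $x_r-\delta$, and the others have load $x_r$. We call them *top*, *bottom* and *middle* machines. The speeds are $s_j=\lambda_j^{p-1}$, which equals $g'(\lambda_j)$ after we divide $g$ by $p$. The capacities in block $r$ are thus $x_r^p\pm p\delta+O(\delta^2)$ and $x_r^p$.

Block $r$ has $k$ jobs of weight $x_r^p+\eta\delta+O(\delta^2)$ and $k$ jobs of weight $x_r^p-\eta\delta+O(\delta^2)$. Write $\Delta_i=\sum_{j\le i}(\mu_j-w_j)$. We choose the error terms so that $\Delta_m=0$ and $0<\Delta_{2kr}<\delta^2$ for $1\le r<h$. Every other $\Delta_i$ is at least $(p-k\eta)\delta-O(\delta^2)>0$, so Proposition 2.3 applies.

These requirements leave an open set of choices for $(w_1,\dots,w_{m-1})$. We may therefore also require that $1,w_1,\dots,w_{m-1}$ be linearly independent over the countable field $\mathbb F$ generated by the loads and the speeds.

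Consider an optimal schedule. Every weight is an $\mathbb F$-linear combination of $1$ and the times of the cuts. Hence cuts occur at no fewer than $m-1$ distinct times.

Let $\tau=\lambda_m$. Before time $\tau$ all jobs are running, so the machines that are cut at a time $t<\tau$ permute their jobs. For each such $t$, join these machines by a path. The number of edges of the path is one less than the number of cuts at time $t$. If the resulting graph has $\kappa$ components, it has at least $m-\kappa$ edges, and so

$$\#\text{cuts}\ge(m-1)+(m-\kappa).$$

By (6), it remains to show that each block lies within one component.

At any time, a set of $i$ jobs is processed at a rate no larger than the total rate of $M_1,\dots,M_i$ at that time. For the jobs of the first $r$ blocks, the shortfall integrates to $\Delta_{2kr}<\delta^2$. Speeds in different blocks differ by at least a constant times $\delta$. Therefore, at all times in $[0,\tau)$ outside a set of measure $O(\delta)$, every job is on a machine of its own block. All speeds are $1+O(\delta)$, so the exceptional times affect the calculations below by $O(\delta^2)$.

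Fix a block. The *early excess* of a job or machine is its work before $\tau$ minus that of a machine with load $x_r$ and speed $x_r^{p-1}$. Its *late excess* is defined in the same way after $\tau$. We omit $O(\delta^2)$ terms from now on. The top and bottom machines have early excess $\pm(p-1)\delta$ and late excess $\pm\delta$. The two excesses of a job add up to $\pm\eta\delta$.

Apply the rate bound after time $\tau$ to the jobs of the first $r-1$ blocks together with one job of block $r$. It shows that this job has late excess at most $\delta$. Next apply it to the jobs of the first $r$ blocks with some jobs of block $r$ removed. It shows that any set of jobs of block $r$ has total late excess at least $-\delta$.

Now take a component that meets the block, and let $Q$ be their intersection. The set of jobs on a component does not change during $[0,\tau)$. Hence one fixed set of jobs of the block occupies $Q$ at all non-exceptional times before $\tau$.

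- If $Q$ has only middle machines, each of these jobs has total excess in $[-\delta,\delta]$. This contradicts $\eta>1$.
- If $Q$ contains the top machine but not the bottom one, these jobs have total excess at least $(p-2)\delta$. But no set of jobs of the block has total excess above $k\eta\delta<(p-2)\delta$.

So the top and bottom machines lie in one component, and no other component meets the block. Thus $\kappa\le h$. $\square$

## 4 A family of optimal schedules

### 4.1 Tracks and exchanges

Let $p<\infty$ and fix optimal loads. Add $n-m$ machines of speed and load zero, and call any machine of load zero *void*. There are now $n$ machines, and (5) holds for all of them. The rate of $M_j$ at time $t$ is $s_j$ if $t<\lambda_j$ and $0$ otherwise. At every time, the rates are non-increasing in $j$.

By (4), the capacities *majorize* the weights: the totals agree, and for every $k$ the $k$ largest capacities sum to at least the $k$ largest weights. Equivalently, $\sum\phi(\mu_j)\ge\sum\phi(w_i)$ for every convex function $\phi$ [6].

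We call machines and jobs with these properties a *system*. Within a system, $m$ denotes the number of non-void machines. A system is *irreducible* if $\sum_{j\le k}\mu_j>\sum_{i\le k}w_i$ for all $1\le k<n$.

Every system splits, at the tight values of $k$, into irreducible systems. All our upper bounds $F$ satisfy $F(1)=0$ and $F(m_1)+F(m_2)\le F(m_1+m_2)$. It therefore suffices to prove them for irreducible systems with $n\ge2$.

A *track* $X$ assigns a machine to each time $t\ge0$, and is constant on each of finitely many half-open intervals. Tracks are the disjoint processor systems, or virtual machines, of [5, 8, 4]. We write $X[t,t')$ for the work available along $X$ during $[t,t')$, and $|X|=X[0,\infty)$ for its capacity. Machines, denoted by their indices, are constant tracks.

A family of $n$ tracks that never share a machine, and whose capacities are $w_1,\dots,w_n$, is a schedule with the prescribed loads. Cuts are defined for any family of disjoint tracks, with tracks in the role of jobs.

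An *exchange* of $X$ and $Y$ at time $t$ swaps their parts from $t$ onward. It creates at most two cuts. It is *cheap* if it creates at most one, as happens when one of the two tracks has rate zero at $t$.

**Lemma 4.1** *(i) If $w$ lies between $|X|$ and $|Y|$, one exchange produces tracks of capacities $w$ and $|X|+|Y|-w$.*

*(ii) Suppose that the capacities of $k$ tracks majorize $k$ weights, one of which is $w$. Remove $w$ together with a track of capacity $w$. If there is no such track, first produce one by applying (i) to two tracks that are consecutive in order of capacity. Then the remaining capacities majorize the remaining weights. Consequently, $k-1$ exchanges suffice to realize all $k$ weights.*

**Proof.** This is the standard step of [5, 4]. The quantity $X[0,t)+Y[t,\infty)$ moves continuously from $|Y|$ to $|X|$, which proves (i).

In (ii), the sum of the $h$ largest new capacities is either the sum of the $h$ largest old ones, or the sum of the $h+1$ largest old ones minus $w$. Each of these is at least the sum of the $h$ largest remaining weights. $\square$

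### 4.2 Chains

List the jobs in some order and number them accordingly. List the machines as $\pi_0,\dots,\pi_{n-1}$, and label each one *upper* or *lower*, with $\pi_0$ upper and $\pi_1$ lower. *Step* $i\ge1$ is upper or lower according to the label of $\pi_i$.

Let $a_i$ and $b_i$ be the last upper and the last lower machine among $\pi_0,\dots,\pi_i$, and let $A_i$ and $B_i$ be their capacities. For $1\le i<n$ we call $(a_i,b_i)$ the $i$th *link*. The *carries* are

$$c_0=\mu_{\pi_0},\qquad c_i=c_{i-1}+\mu_{\pi_i}-w_i\quad(1\le i<n).$$

Note that $c_{n-1}=w_n$.

**Definition 4.2** *These data form a chain if $B_i<A_i$ and $w_i,w_{i+1},c_i\in[B_i,A_i]$ for all $1\le i<n$. Link $i$ is heavy if $b_i$ is not void and $c_i-B_i>(A_i-B_i)/p$.*

**Proposition 4.3** *A chain with $\nu$ heavy links yields a schedule with the prescribed loads and at most $n-1+\nu$ cuts, that is, at most $m-1+\nu$ preemptions.*

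**Proof.** Let $t_0=0$ and $C_0=\pi_0$. We choose times $t_i$ such that the track $C_i$, which follows $b_i$ before $t_i$ and $a_i$ from $t_i$ onward, has capacity $c_i$. We also require $t_i\ge t_{i-1}$ at lower steps and $t_i\le t_{i-1}$ at upper steps.

The function $h_i(t)=b_i[0,t)+a_i[t,\infty)$ is continuous and non-increasing, and goes from $A_i$ to $B_i$. So $t_1$ exists. For $i\ge2$ we have

$$h_i(t_{i-1})=c_{i-1}+\mu_{\pi_i}-|H|,$$

where $H$ is a track that switches machines at time $t_{i-1}$. At a lower step it switches from $b_{i-1}$ to $b_i$, and at an upper step from $a_i$ to $a_{i-1}$.

The rates of any two machines are pointwise ordered. Hence, at a lower step, $|H|\le\max(B_{i-1},B_i)\le w_i$, and so $h_i(t_{i-1})\ge c_i$. At an upper step, $|H|\ge\min(A_{i-1},A_i)\ge w_i$, and so $h_i(t_{i-1})\le c_i$. In both cases a suitable $t_i$ exists.

Exchanging $C_{i-1}$ and $\pi_i$ at time $t_i$ now produces $C_i$ and a track of capacity $w_i$, which we give to $J_i$. The last job receives $C_{n-1}$. The only possible cuts are $(a_i,t_i)$ and $(b_i,t_i)$ for $1\le i<n$.

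Write $a=a_i$ and $b=b_i$. If $(b,t_i)$ is a cut, then $t_i<\lambda_b$. In that case $b$ is not void, and

$$c_i-B_i=s_a(\lambda_a-\lambda_b)+(s_a-s_b)(\lambda_b-t_i).$$

If $s_a>s_b$, this exceeds $(A_i-B_i)/p$ by (5). If $s_a=s_b$, it equals $A_i-B_i>(A_i-B_i)/p$. So only heavy links contribute two cuts. $\square$

### 4.3 The algorithm

**Algorithm 4.4** *The input is an irreducible system with $n\ge2$ and $w_1\ge\dots\ge w_n$.*

1. *Label $M_j$ upper if $\mu_j>w_j$, and lower otherwise. Set $\pi_0=1$ and $c_0=\mu_1$.*
2. *For $i=1,\dots,n-1$:*

   *(a) If $c_{i-1}\ge w_i$, let $\pi_i$ be the unused lower machine of smallest index.*

   *(b) Otherwise, let $\pi_i$ be the unused upper machine of smallest index.*

   *(c) Set $c_i=c_{i-1}+\mu_{\pi_i}-w_i$.*

**Lemma 4.5** *Algorithm 4.4 is well defined and produces a chain. In this chain, $A_i$ and $B_i$ are non-increasing, $A_i>w_i$, and $w_i$ lies between $c_{i-1}$ and $\mu_{\pi_i}$.*

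**Proof.** Suppose that at step $i$ all $n-i$ unused machines are upper. Their total capacity then exceeds the sum of the $n-i$ smallest weights. This total plus $c_{i-1}$ equals $w_i+\dots+w_n$, so $c_{i-1}<w_i$. Thus a lower machine is available whenever one is requested.

We prove by induction that $a_i\le i<b_i$. This holds for $i=1$, since $\mu_1>w_1$. A lower step preserves it, since then $b_i>b_{i-1}\ge i$.

Consider an upper step $i$. As $b_{i-1}\ge i$, all lower machines of index at most $i$ have been used. The $i$ used machines cannot be exactly $1,\dots,i$, because irreducibility would then give $c_{i-1}>w_i$. Hence some upper machine of index at most $i$ is unused, so the step is possible and $a_i\le i$. Also, some used machine has index above $i$. That machine is lower, so $b_i=b_{i-1}>i$.

It follows that

$$B_i\le w_{b_i}\le w_{i+1}\le w_i\le w_{a_i}<A_i .$$

In particular, $w_i$ lies between $c_{i-1}$ and $\mu_{\pi_i}$. At a lower step, $B_i\le c_i\le c_{i-1}\le A_i$. At an upper step, $B_i\le c_{i-1}<c_i<A_i$. Finally, $A_i$ and $B_i$ are non-increasing because machines of each label are used in order of index. $\square$

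We call this the *sorted chain*. The last assertion of the lemma implies that for every convex $\phi$,

$$\phi(c_{i-1})+\phi(\mu_{\pi_i})\ge\phi(w_i)+\phi(c_i).\tag{8}$$

Void machines are lower, and they are used after all other lower machines. So the links whose lower machine is not void are the first $r$ links, for some $r\ge0$. The machines $\pi_0,\dots,\pi_r$ are not void, whence

$$r\le m-1.\tag{9}$$

## 5 Upper bounds on the number of preemptions

### 5.1 The $\ell_2$-norm

**Theorem 5.1** *If $p\le2$, then $N_g(m)\le\lfloor3(m-1)/2\rfloor$. If $p=2$, and in particular for the $\ell_2$-norm, equality holds for every $m$.*

**Proof.** Take the sorted chain, and reverse the order of its jobs and of its links. Each machine appears in a set of consecutive links. Hence each link of the reversed list, after the first, again introduces one new machine.

In the reversed list, the carry at the link $(a_i,b_i)$ is

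$$A_i+B_i+\sum_{l>i}\mu_{\pi_l}-\sum_{l>i}w_l=A_i+B_i-c_i\in[B_i,A_i].$$

So the reversed list is also a chain.

If the link is heavy in the sorted chain, then $c_i-B_i>(A_i-B_i)/2$. If it is heavy in the reversed chain, then $A_i-c_i>(A_i-B_i)/2$. These inequalities cannot both hold. By (9), one of the two chains has at most $\lfloor(m-1)/2\rfloor$ heavy links, and Proposition 4.3 gives the upper bound.

For $p=2$, Theorem 3.1 gives the lower bound $2(m-1)-\lfloor m/2\rfloor=\lfloor3(m-1)/2\rfloor$. $\square$

### 5.2 Two speeds

With two speeds we can rotate a chain as well as reverse it. We apply McNaughton's wrap-around rule [7] on a circle, to the amounts by which the jobs fall short of the largest capacity, and then choose the best starting point.

**Theorem 5.2** *Every input with at most two distinct speeds has an optimal schedule with at most $2(m-1)-\lfloor m/p\rfloor$ preemptions. This is tight for every $g$ and $m$.*

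**Proof.** Tightness is Theorem 3.1, and the upper bound for $p=\infty$ is in [4]. Let $p<\infty$, put $q=1-1/p$, and consider one of the irreducible systems into which the input splits.

By Proposition 2.2, input machines of equal speed in this system have equal loads. Call the machines of largest capacity $A$ *fast*, and the others *slow*. All non-void slow machines have the same speed.

We first apply Lemma 4.1(ii) repeatedly, as long as some job has weight $A$ or has weight at most the largest slow capacity. An exchange is needed only between two slow machines. It then gives the job all of the shorter machine and a final part of the longer one. This exchange is cheap, and its remainder acts as a slow machine with a reduced load. The number of non-void machines does not increase, and (5) persists.

If all jobs are removed in this way, we have made at most $n-1$ cuts and we are done. Otherwise there remain $n'$ jobs and $n'$ machines. Of these machines, $m_1\ge1$ are fast and $n'-m_1\ge1$ are slow. Let $m_2$ be the number of non-void slow machines.

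Put $e_i=A-w_i$ for each remaining job, and $G_b=A-\mu_b$ for each slow machine. Then $0<e_i<G_b$ for all $i$ and $b$, and $\sum e_i=\sum G_b=:G$.

Divide a circle of length $G$ into half-open arcs of lengths $G_b$. In the arc of a non-void machine $b$, call a point *bad* if its distance from the start of the arc lies in $(G_b/p,G_b)$. Place $n'$ marks at the points $z+e_1+\dots+e_i$, $0\le i<n'$.

Void machines have the longest arcs. Hence, for a uniformly random offset $z$, the expected number of bad marks is at most

$$n'\cdot q\cdot\frac{m_2}{n'-m_1}\le q(m_1+m_2)\le qm .$$

Let $\nu$ be the least number of bad marks over all offsets. We claim that $\nu<qm$. This is clear if $\nu=0$. Otherwise, choose an offset that puts a mark at an endpoint of a bad interval. At least $\nu$ marks are bad there. The bad set is open, so on an adjacent interval of offsets at least $\nu+1$ marks are bad. The expectation therefore exceeds $\nu$, which proves the claim. Thus $\nu\le m-1-\lfloor m/p\rfloor$.

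Start from an offset with $\nu$ bad marks, and rotate the marks backward until one of them is at the start of an arc. No mark becomes bad on the way. Renumber the jobs and the arcs from that point.

For $1\le i<n'$, let $b_i$ be the machine whose arc contains the point $e_1+\dots+e_i$. Since every $e_i$ is smaller than every $G_b$, this sequence starts with the first arc, skips no arc, and ends with the last one. So $b_i=b_{i-1}$ for exactly $m_1-1$ indices. Start with any fast machine as $a_1$, and introduce a new fast machine at each of these indices.

The resulting carries satisfy

$$c_i-B_i=e_1+\dots+e_i-\sum_{b<b_i}G_b ,$$

which is the distance of the $i$th mark from the start of its arc. We have therefore obtained a chain whose heavy links correspond to the bad marks. By Proposition 4.3 the total number of cuts is at most $n-1+\nu$, and (6) completes the proof. $\square$

### 5.3 An arbitrary finite exponent

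Let $2\le p<\infty$ and $K=\lceil8p\ln p\rceil$. We improve the schedule of the sorted chain by rescheduling disjoint stretches of it.

It is convenient to add a fictitious upper step $n$. It has a void machine $\pi_n=a_n$, and $b_n=b_{n-1}$ and $t_n=0$.

A *window* $(i,j]$, $0\le i<j\le n$, consists of the steps $i+1,\dots,j$, and must include both an upper and a lower step. Let $P_j$ be the track that follows $a_j$ before $t_j$ and $b_j$ from $t_j$ onward. In the schedule of Proposition 4.3, the tracks of $J_{i+1},\dots,J_j$ occupy, at every time, the same machines as the following $j-i$ *basic tracks*:

$$C_i,\qquad P_j,\qquad\text{and the machines }\pi_{i+1},\dots,\pi_j\text{ other than }a_j\text{ and }b_j .$$

We say that the window has *gain* $z$ if the weights $w_{i+1},\dots,w_j$ can be realized from its basic tracks by exchanges that create at most $2(j-i-1)-z$ cuts.

Suppose that in several disjoint windows we replace the tracks of the jobs by the basic tracks. Every remaining cut is then $(a_l,t_l)$ or $(b_l,t_l)$ for an index $l$ that is not strictly between the endpoints of any of these windows. Hence disjoint windows of total gain $Z$ give a schedule with

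$$\#\text{cuts}\le2(n-1)-Z.\tag{10}$$

We first treat long runs of steps of one kind.

**Lemma 5.3** *If the steps $i+1,\dots,j-1$ are $k\ge1$ lower steps and step $j\le n$ is upper, then $(i,j]$ has gain $\lfloor(k-1)/p\rfloor$.*

**Proof.** The basic tracks are $X=C_i$, $P_j$, and the $k-1$ machines $b_l$, $i<l\le j-2$. For these $l$ put $d_l=w_{l+1}-B_l\ge0$. Their sum is

$$D=(c_i-w_{i+1})-(c_{j-2}-w_{j-1})\le c_i-w_{i+1}.$$

In any order, we may exchange $X$ with each $b_l$ so as to serve $J_{l+1}$, and keep the remainder as $X$. Each such exchange reduces $|X|$ by $d_l$, so $|X|\ge w_{i+1}\ge w_{l+1}\ge B_l$ throughout. One last exchange, between $X$ and $P_j$, serves $J_{i+1}$ and $J_j$. This makes $k=j-i-1$ exchanges.

Let $T=\max(t_i,\lambda_{b_{i+1}})$. From time $T$ onward, $C_i$ follows $a_i$ and all the machines $b_l$ have stopped. We claim that $a_i[T,\infty)\ge D/p$.

If $T=t_i$, then $C_i$ does at most $w_{i+1}$ work before $T$, so $a_i[T,\infty)\ge c_i-w_{i+1}\ge D$. Otherwise (5) gives $a_i[T,\infty)\ge(A_i-B_{i+1})/p\ge D/p$.

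The $\lfloor(k-1)/p\rfloor$ smallest values $d_l$ sum to at most $D/p$. Serve the corresponding jobs first, taking each $d_l$ from the end of $X$. These exchanges take place at time $T$ or later, so they are cheap. $\square$

**Lemma 5.4** *If step $i+1$ is lower and the steps $i+2,\dots,j$ are $k\ge1$ upper steps, where $j<n$, then $(i,j]$ has gain $\lfloor(k-1)/p\rfloor$.*

**Proof.** The basic tracks are $C_i$, $Y=P_j$, and the $k-1$ machines $a_l$, $i+2\le l<j$. For these $l$ put $d_l=A_l-w_l>0$. Their sum is $D=c_{j-1}-c_{i+1}\le c_{j-1}-B_j$, and

$$|P_j|=A_j+B_j-c_j=w_j-(c_{j-1}-B_j)\le w_j-D .$$

In any order, we may exchange $Y$ with each $a_l$ so as to serve $J_l$, and keep the remainder as $Y$. Indeed, $|Y|\le w_j\le w_l<A_l$ throughout. Since $c_i\ge w_{i+1}\ge w_j$, one last exchange, between $C_i$ and $Y$, serves $J_{i+1}$ and $J_j$. Again there are $k$ exchanges.

The track $P_j$ does no work after $T=\max(t_j,\lambda_{b_j})$. If $T=t_j$, then $a_j[T,\infty)=c_j-B_j\ge D$. Otherwise (5) gives $a_j[T,\infty)\ge(A_j-B_j)/p\ge D/p$. In both cases, $a_l[T,\infty)\ge D/p$ for every $l\le j$.

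Select the $\lfloor(k-1)/p\rfloor$ smallest values $d_l$ and serve their jobs first, in increasing order of $l$. Let $D_l\le D/p$ be the sum of the selected values up to index $l$, and define $\theta_l\ge T$ by $a_l[\theta_l,\infty)=D_l$. The times $\theta_l$ strictly decrease, because $D_l$ increases while the rates of $a_l$ do not.

We exchange $Y$ with $a_l$ at time $\theta_l$. At that time $Y$ has rate zero, so the exchange is cheap. Afterwards $Y$ follows $P_j$ until $\theta_l$ and $a_l$ from then on. Its capacity is $|P_j|+D_l$, as required. $\square$

When there is no long run, we use one cheap exchange to split the work into two independent parts.

**Lemma 5.5** *Let step $\alpha$ be upper and step $\beta$ be lower, where $\beta-\alpha\ge K$. Then the weights $w_\alpha,\dots,w_\beta,c_\beta$ can be realized from the tracks $C_{\alpha-1},\pi_\alpha,\dots,\pi_\beta$ by exchanges that create at most $2(\beta-\alpha+1)-1$ cuts.*

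**Proof.** Write $y_l=\mu_{\pi_l}$. Let $\alpha\le u<v\le\beta$, where step $u$ is upper and step $v$ is lower. Then $y_u>w_u\ge w_v\ge y_v$. By (5), for any $0\le x\le(y_u-y_v)/p$, one cheap exchange moves capacity $x$ from $\pi_u$ to $\pi_v$. We call this a *$(u,v)$-transfer*. When the carries are recomputed, $c_u,\dots,c_{v-1}$ decrease by $x$ and the others do not change.

A *split* is a partition of the tracks and of the weights into two nonempty groups, such that within each group the capacities majorize the weights. It suffices to find a transfer after which there is a split. Lemma 4.1 then finishes with $\beta-\alpha$ further exchanges. Assume that no such transfer exists.

As long as every $w_l$ lies between $c_{l-1}$ and $y_l$, the inequalities (8) hold for the modified values. Summing them over suitable sets of steps produces a split in each of the following cases.

- $w_l=y_l$. Then $c_l=c_{l-1}$. One group is this job and this track, and we sum over all other steps.
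- $w_l=c_{l-1}$. Then $c_l=y_l$. We sum separately over the steps before $l$ and the steps after $l$.
- $c_l=c_{l'}$ for some $\alpha\le l<l'<\beta$. We sum separately over the steps $l+1,\dots,l'$ and over the remaining steps.

By continuity in $x$, it follows that throughout every transfer, each $w_l$ stays strictly between $c_{l-1}$ and $y_l$, and the carries $c_\alpha,\dots,c_{\beta-1}$ stay distinct.

Apply an affine change of scale so that $y_\alpha=1$ and $y_\beta=0$, and put $\varepsilon=1/p$. By Lemma 4.5, the carries $c_\alpha,\dots,c_{\beta-1}$ lie in $[0,1]$. The $(\alpha,\beta)$-transfer shows that $w_\alpha<1-\varepsilon$ and $w_\beta>\varepsilon$. Hence

$$\varepsilon<w_l<1-\varepsilon\qquad(\alpha\le l\le\beta).$$

Let $\alpha\le l<l'<\beta$. Recall that upper steps raise the carry and lower steps do not.

If $c_{l'}<c_l$, the last lower step $v\le l'$ satisfies $v>l$. Moreover, $y_v=B_{l'}\le\min(c_{l'},1-\varepsilon)$. The $(\alpha,v)$-transfer lowers $c_l$ but not $c_{l'}$, and it cannot make them equal. Therefore

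$$c_l-c_{l'}>\varepsilon\max(1-c_{l'},\varepsilon).$$

If $c_{l'}>c_l$, the last upper step $u\le l'$ satisfies $u>l$. Moreover, $y_u=A_{l'}\ge\max(c_{l'},\varepsilon)$. The $(u,\beta)$-transfer lowers $c_{l'}$ but not $c_l$. Therefore

$$c_{l'}-c_l>\varepsilon\max(c_{l'},\varepsilon).$$

In either case, two of these carries $z<z'$ in $[0,\frac12]$ satisfy $z'-z>\varepsilon\max(z,\varepsilon)$. This implies $z'+\varepsilon>(1+\varepsilon/2)(z+\varepsilon)$. The number of carries in $[0,\frac12]$ is thus at most

$$1+\frac{\ln(1+p/2)}{\ln(1+1/(2p))}\le1+3p\ln p .$$

The same argument, applied to the numbers $1-z$, bounds the number of carries in $[\frac12,1]$. Hence $\beta-\alpha\le2+6p\ln p<K$, a contradiction. $\square$

**Proposition 5.6** *Every system has a schedule with the prescribed loads and at most $2(n-1)-\lfloor(n-1)/(15K)\rfloor$ cuts.*

**Proof.** The bound is superadditive in $n$, so we may assume that the system is irreducible. Among the steps $1,\dots,n-1$, form $\lfloor(n-1)/(5K)\rfloor$ disjoint groups of $5K$ consecutive steps. Each group is of at least one of the three types below. Some type covers at least a third of the groups. By (10), it suffices to find disjoint windows whose total gain is at least the number of groups of that type.

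⋄ *Type 1: the group contains $K$ consecutive lower steps.* A maximal run of lower steps that contains such stretches from $h$ groups has length $k\ge hK$. By Lemma 5.3, the run and the step after it form a window of gain $\lfloor(k-1)/p\rfloor\ge h$. Different runs give disjoint windows.

⋄ *Type 2: the group contains $K$ consecutive upper steps.* Argue in the same way with Lemma 5.4. Each window now consists of a maximal run of upper steps among $1,\dots,n-1$ and the step before it, which exists because step $1$ is lower.

⋄ *Type 3: each fifth of the group contains steps of both kinds.* Choose an upper step $\alpha$ in the first fifth and a lower step $\beta$ in the third. Choose another lower step in the fourth fifth, and let $j$ be the first upper step after it. Then $(\alpha-1,j]$ lies within the group, step $j-1$ is lower, and $\beta\le j-2$.

The basic tracks of this window are $C_{\alpha-1}$, $\pi_\alpha,\dots,\pi_{j-2}$ and $P_j$. Apply Lemma 5.5, and then perform the steps $\beta+1,\dots,j-2$ with one exchange each, by Lemma 4.1(i). This leaves $P_j$ and a track of capacity $c_{j-2}\ge w_{j-1}\ge w_j$. One more exchange serves $J_{j-1}$ and $J_j$. So the window has gain $1$. $\square$

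It remains to express the saving in terms of $m$.

**Theorem 5.7** *If $2\le p<\infty$, then*

$$2(m-1)-\Big\lfloor\frac mp\Big\rfloor\ \le\ N_g(m)\ \le\ 2(m-1)-\Big\lfloor\frac{m-1}{132\,p\ln p}\Big\rfloor .$$

**Proof.** The lower bound is Theorem 3.1. Put $L=15K$, take the sorted chain of an irreducible system, and let $r$ be as in (9). Proposition 4.3 gives a schedule with at most $2(m-1)-(m-1-r)$ preemptions.

We build a second schedule. By (8), the machines $\pi_0,\dots,\pi_r$ and the weights $w_1,\dots,w_r,c_r$ form a system. Schedule it by Proposition 5.6. Starting from the track of capacity $c_r$, perform the steps $r+1,\dots,n-1$ with one exchange each. Of these exchanges, $n-m$ introduce a void machine and are therefore cheap. The number of cuts is at most $2(n-1)-(n-m)-\lfloor r/L\rfloor$. By (6), there are at most $2(m-1)-\lfloor r/L\rfloor$ preemptions.

The better of the two schedules saves at least

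$$\max\big(m-1-r,\ \lfloor r/L\rfloor\big)\ge\Big\lfloor\frac{m-1}{L+1}\Big\rfloor$$

preemptions. Finally, $L+1\le120\,p\ln p+16\le132\,p\ln p$. $\square$

**Corollary 5.8** *If the exponent of $g$ is infinite, then $N_g(m)=2(m-1)$ for all $m$. If it is finite, then $\limsup_{m\to\infty}N_g(m)/m<2$.*

**Proof.** The first statement follows from Theorem 3.1 and the upper bound of [4]. The second follows from Theorems 5.1 and 5.7. $\square$

## A An example

Consider the $\ell_2$-norm, with speeds $(1,1,\frac12)$ and weights $(15,15,6)$. By Proposition 2.3, applied to $g(x)=x^2/32$, the optimal loads are $(16,16,8)$. The capacities are $(16,16,4)$.

Algorithm 4.4 labels $M_1$ and $M_2$ upper and $M_3$ lower. Its links are $(1,3)$ and $(2,3)$, with carries $c_1=5$ and $c_2=6$. Neither link is heavy, and the exchanges take place at $t_1=15$ and $t_2=14$. The table compares the resulting schedule with that of [4, Algorithm 3.1].

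| Job | Sorted chain | Algorithm of [4] |
|---|---|---|
| $J_1$ | $M_1$ in $[0,15)$ | $M_3$ in $[0,2)$, $M_2$ in $[2,16)$ |
| $J_2$ | $M_2$ in $[0,14)$, $M_1$ in $[15,16)$ | $M_2$ in $[0,2)$, $M_3$ in $[2,4)$, $M_1$ in $[4,16)$ |
| $J_3$ | $M_3$ in $[0,8)$, $M_2$ in $[14,16)$ | $M_1$ in $[0,4)$, $M_3$ in $[4,8)$ |

The sorted chain uses two preemptions. The other schedule uses four, which exceeds the worst case of three given by Theorem 5.1. So that theorem could not have been obtained by a sharper analysis of the earlier algorithm.
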